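# Technical Note: A Short Proof of the Robust Logit Assortment Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm chooses an assortment to maximize its worst-case expected revenue under the multinomial logit model, with preference weights ranging over a compact set of positive vectors. Rusmevichientong and Topaloglu showed that, when ties go to the larger assortment, the solution is the union of the assortments that are optimal for the individual weight vectors. We give a direct proof in three short steps, based on the fact that expected revenue is a weighted average. It needs no induction, no case analysis and no prior description of optimal assortments. We also show that neither positivity nor compactness can be dropped, and we prove a version that allows zero weights.

## 1. Introduction and Problem Formulation

A firm that selects products for sale seldom knows its customers' preferences exactly, and it may want an assortment that does well under every plausible model. For the multinomial logit model, Rusmevichientong and Topaloglu (2009) found a simple rule: offer every product that at least one plausible model would offer. This note gives a short proof of their theorem.

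When the model parameter is known, it is optimal to offer some number of the highest-revenue products (Talluri and van Ryzin 2004, Gallego et al. 2004, Liu and van Ryzin 2008). The proof of Rusmevichientong and Topaloglu (2009) imports this result and combines it with two lemmas and an induction on the number of products. The induction step has two cases, each with two arguments by contradiction. The simplest earlier proof known to us is in the journal version, Rusmevichientong and Topaloglu (2012), which we describe from memory. It first shows, by adding and deleting products in a robust optimum, that a revenue threshold determines this optimum. It then derives monotonicity in the uncertainty set, and finally the union formula. In related work, Désir et al. (2024) prove a min-max equality for the Markov chain choice model under row-wise uncertainty, and Wang et al. (2024) study when randomization improves the worst-case revenue.

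Our proof starts from the union and checks its optimality against a single least favorable parameter. It never modifies a robust optimum, and it needs neither the threshold description nor monotonicity, which follow afterward. The ingredients are not new. The averaging identity also underlies Lemma 2.2 of Rusmevichientong and Topaloglu (2009). Our first step is a standard observation; see Flores et al. (2017, Proposition 5) for a version in a more general model. The min-max viewpoint appears in Désir et al. (2024). The contribution is the shorter argument, and it relies on none of these results.

We use the original notation. Product $i\in\{1,\ldots,n\}$ has revenue $w_i>0$. Given preference weights $\boldsymbol v=(v_1,\ldots,v_n)$, an assortment $S\subseteq\{1,\ldots,n\}$ earns

$$
f(S,\boldsymbol v)=\frac{\sum_{i\in S}v_i\,w_i}{1+\sum_{i\in S}v_i}.
$$

Call $S$ *optimal for $\boldsymbol v$* if it maximizes $f(\cdot,\boldsymbol v)$. For a nonempty compact uncertainty set $\mathcal V$, the robust problem is

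$$
\text{(Robust Logit)}\qquad Z^*(\mathcal V)=\max_{S\subseteq\{1,\ldots,n\}}\ \min_{\boldsymbol v\in\mathcal V}f(S,\boldsymbol v).
$$

Let $S^*(\mathcal V)$ solve this problem and let $S^*_{\boldsymbol v}$ be optimal for $\boldsymbol v$. In both cases, ties go to an assortment of largest cardinality.

Call $\boldsymbol u\in\mathcal V$ *least favorable* if it minimizes $\max_S f(S,\boldsymbol v)$ over $\boldsymbol v\in\mathcal V$. Such a parameter exists because $\mathcal V$ is compact and a maximum of finitely many continuous functions is continuous.

**Theorem 1.1 (Robust Assortments; Rusmevichientong and Topaloglu 2009).** *Let $\mathcal V\subset(0,\infty)^n$ be nonempty and compact, and let $\boldsymbol u\in\mathcal V$ be least favorable. Then*

$$
S^*(\mathcal V)=S^*_{\boldsymbol u}=\bigcup_{\boldsymbol v\in\mathcal V}S^*_{\boldsymbol v}.
$$

*In particular, $S^*(\mathcal V)$ is the largest of the assortments $S^*_{\boldsymbol v}$, $\boldsymbol v\in\mathcal V$.*

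This is the original theorem, with a parameter that gives the largest assortment made explicit. Compactness is a standing assumption of the original paper. That paper writes $\Re^n_+$ for the parameter space, which must be read as the strictly positive vectors: its proof divides by individual weights, and Example 3.1 below shows that the statement is false if zeros are admitted. The appendix covers zero weights.

The same argument yields the following structural properties, for which we claim no novelty.

**Corollary 1.2 (Threshold Structure).** *For nonempty compact $\mathcal V\subset(0,\infty)^n$,*

$$
Z^*(\mathcal V)=\min_{\boldsymbol v\in\mathcal V}\max_S f(S,\boldsymbol v)
\qquad\text{and}\qquad
S^*(\mathcal V)=\{i: w_i\ge Z^*(\mathcal V)\}.
$$

## 2. Proof of Theorem 1.1

Take assortments $A\subseteq B$ and put $a=1+\sum_{i\in A}v_i$. Since $\sum_{i\in A}v_iw_i=a\,f(A,\boldsymbol v)$, the definition of $f$ gives

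$$
f(B,\boldsymbol v)=\frac{a\,f(A,\boldsymbol v)+\sum_{i\in B\setminus A}v_i\,w_i}{a+\sum_{i\in B\setminus A}v_i}. \tag{1}
$$

Thus $f(B,\boldsymbol v)$ is an average, with positive weights, of $f(A,\boldsymbol v)$ and the revenues of the added products.

*Proof of Theorem 1.1.* Let $U$ be the union of all assortments that are optimal for some $\boldsymbol v\in\mathcal V$, and let $z=\max_S f(S,\boldsymbol u)$. Since $\boldsymbol u$ is least favorable, the optimal revenue under every $\boldsymbol v\in\mathcal V$ is at least $z$.

**Step 1: Every product in $U$ has revenue at least $z$.** Let $i\in B$, where $B$ is optimal for $\boldsymbol v\in\mathcal V$. By (1), $f(B,\boldsymbol v)$ is an average of $w_i$ and $f(B\setminus\{i\},\boldsymbol v)$. The second number is at most $f(B,\boldsymbol v)$, so $w_i\ge f(B,\boldsymbol v)\ge z$.

**Step 2: $U$ earns at least $z$ under every $\boldsymbol v\in\mathcal V$.** By (1), $f(U,\boldsymbol v)$ is an average of $f(S^*_{\boldsymbol v},\boldsymbol v)$ and the revenues of the products in $U\setminus S^*_{\boldsymbol v}$. All these numbers are at least $z$.

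**Step 3: $S^*(\mathcal V)=U=S^*_{\boldsymbol u}$.** By Step 2, the worst-case revenue of $U$, and hence that of $S^*(\mathcal V)$, is at least $z$. No assortment earns more than $z$ under $\boldsymbol u$, so both have worst-case revenue exactly $z$ and both are optimal for $\boldsymbol u$. Thus $U$ ties with $S^*(\mathcal V)$ in the robust problem and with $S^*_{\boldsymbol u}$ under $\boldsymbol u$. It also contains these two assortments, because they are optimal for $\boldsymbol u$. Ties go to the larger assortment, so both equal $U$.

Since $U$ contains every $S^*_{\boldsymbol v}$ with $\boldsymbol v\in\mathcal V$, the theorem follows. □

*Proof of Corollary 1.2.* Step 3 gives $Z^*(\mathcal V)=z$ and $S^*(\mathcal V)=U$, and Step 1 gives $U\subseteq\{i:w_i\ge z\}$. Conversely, if $w_i\ge z$, then $f(U\cup\{i\},\boldsymbol u)\ge z$ by (1). Hence $U\cup\{i\}$ is optimal for $\boldsymbol u$, and $i\in U$. □

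**Remark 2.1 (Ties to the Smaller Assortment).** Theorem 1.1 also holds if all ties go to an assortment of smallest cardinality. Let $U$ be the union of the assortments $S^*_{\boldsymbol v}$ chosen by that rule. Deleting a product from one of them strictly lowers its revenue, so Step 1 gives $w_i>z$ for all $i\in U$. As before, $U$ solves the robust problem, and both $U$ and $S^*(\mathcal V)$ are optimal for $\boldsymbol u$. Any assortment optimal for $\boldsymbol u$ contains $U$, since by (1) a missing product with $w_i>z$ would improve it. The tie-breaking rule again gives $S^*(\mathcal V)=U=S^*_{\boldsymbol u}$.

## 3. Numerical Examples

The proof uses positivity in Step 1 and compactness to obtain $\boldsymbol u$. Two small examples show that the theorem needs both assumptions. From here on, ties again go to the larger assortment.

**Example 3.1 (A Zero Weight).** Let $(w_1,w_2)=(4,1)$ and $\mathcal V=\{(1,0),(1,1)\}$. The nonempty assortments earn the following revenues.

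| Assortment | $\boldsymbol v=(1,0)$ | $\boldsymbol v=(1,1)$ | Worst case |
|---|---|---|---|
| $\{1\}$ | $2$ | $2$ | $2$ |
| $\{2\}$ | $0$ | $1/2$ | $0$ |
| $\{1,2\}$ | $2$ | $5/3$ | $5/3$ |

Here $S^*_{(1,0)}=\{1,2\}$ but $S^*(\mathcal V)=\{1\}$, so the union formula fails. Under $(1,0)$, the tie-breaking rule adds a product that nobody buys, and that product lowers the revenue under $(1,1)$.

**Example 3.2 (A Noncompact Set).** Let $(w_1,w_2)=(2,1)$ and $\mathcal V=\{(t,1):1<t\le2\}$, and replace the minimum in the robust problem by an infimum. Under $(t,1)$, the assortments $\{1\}$, $\{1,2\}$ and $\{2\}$ earn

$$
1+\frac{t-1}{t+1},\qquad 1+\frac{t-1}{t+2},\qquad \frac12,
$$

respectively. Hence $S^*_{\boldsymbol v}=\{1\}$ for all $\boldsymbol v\in\mathcal V$. The first two revenues both have infimum $1$, so $S^*(\mathcal V)=\{1,2\}$.

## 4. Conclusions

For a compact set of positive weight vectors, the robust assortment theorem comes down to averaging. Every product in the union of the optimal assortments has revenue at least $z$, the smallest optimal revenue. Enlarging an optimal assortment to this union therefore keeps its revenue at or above $z$, and the least favorable parameter rules out any better guarantee. Beyond continuity, the proof uses only the averaging property expressed by (1).

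## References

Désir, A., V. Goyal, B. Jiang, T. Xie, and J. Zhang. 2024. Robust assortment optimization under the Markov chain choice model. *Operations Research* 72 (4): 1595–1614.

Flores, A., G. Berbeglia, and P. Van Hentenryck. 2017. Assortment optimization under the sequential multinomial logit model. arXiv:1707.02572.

Gallego, G., G. Iyengar, R. Phillips, and A. Dubey. 2004. Managing flexible products on a network. Working paper, Columbia University.

Liu, Q., and G. J. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing and Service Operations Management* 10 (2): 288–310.

Rusmevichientong, P., and H. Topaloglu. 2009. Technical note: Robust logit assortments. Manuscript, Cornell University, July 7.

Rusmevichientong, P., and H. Topaloglu. 2012. Robust assortment optimization in revenue management under the multinomial logit choice model. *Operations Research* 60 (4): 865–882.

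Talluri, K., and G. J. van Ryzin. 2004. Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50 (1): 15–33.

Wang, Z., H. Peura, and W. Wiesemann. 2024. Randomized assortment optimization. *Operations Research*. doi:10.1287/opre.2022.0129.

## A. Appendix: Zero Preference Weights

The failure in Example 3.1 comes only from tie-breaking. For $\boldsymbol v\in[0,\infty)^n$, put

$$
z_{\boldsymbol v}=\max_S f(S,\boldsymbol v),\qquad T_{\boldsymbol v}=\{i:w_i\ge z_{\boldsymbol v}\}.
$$

The next result shows that the union of the assortments $T_{\boldsymbol v}$ solves the robust problem even when some weights vanish. For positive weights, it reduces to Theorem 1.1.

**Proposition A.1 (Nonnegative Weights).** *Let $\mathcal V\subset[0,\infty)^n$ be nonempty and compact, and let $\boldsymbol u\in\mathcal V$ be least favorable.*

*(a) For each $\boldsymbol v\in\mathcal V$, the assortment $T_{\boldsymbol v}$ is optimal for $\boldsymbol v$. Moreover, $S^*_{\boldsymbol v}=T_{\boldsymbol v}\cup\{i:v_i=0\}$, and this set contains every assortment that is optimal for $\boldsymbol v$.*

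*(b) The assortment $T_{\boldsymbol u}=\bigcup_{\boldsymbol v\in\mathcal V}T_{\boldsymbol v}$ solves the robust problem, and $T_{\boldsymbol u}\subseteq S^*(\mathcal V)\subseteq S^*_{\boldsymbol u}$.*

*Proof.* Identity (1) remains valid, although some added products may now have zero weight in the average.

(a) Put $C=T_{\boldsymbol v}\cup\{i:v_i=0\}$, and let $B$ be any assortment optimal for $\boldsymbol v$. The argument of Step 1 gives $w_i\ge z_{\boldsymbol v}$ for each $i\in B$ with $v_i>0$, so $B\subseteq C$. Apply (1) to this inclusion. Every term of positive weight is at least $z_{\boldsymbol v}$, so $C$ is optimal for $\boldsymbol v$. As it contains every optimal assortment, $C=S^*_{\boldsymbol v}$. Deleting products of zero weight leaves the revenue unchanged, so $T_{\boldsymbol v}$ is optimal as well.

(b) For every $\boldsymbol v\in\mathcal V$, we have $z_{\boldsymbol v}\ge z_{\boldsymbol u}$ and hence $T_{\boldsymbol v}\subseteq T_{\boldsymbol u}$. Applying (1) to this inclusion and using (a) gives $f(T_{\boldsymbol u},\boldsymbol v)\ge z_{\boldsymbol u}$. No assortment earns more than $z_{\boldsymbol u}$ under $\boldsymbol u$, so $T_{\boldsymbol u}$ solves the robust problem and $Z^*(\mathcal V)=z_{\boldsymbol u}$. It follows that $S^*(\mathcal V)$ is optimal for $\boldsymbol u$, and (a) gives $S^*(\mathcal V)\subseteq S^*_{\boldsymbol u}$. Finally, by (1), adding the products of $T_{\boldsymbol u}$ to $S^*(\mathcal V)$ keeps its revenue at least $z_{\boldsymbol u}$ under every $\boldsymbol v\in\mathcal V$. The tie-breaking rule therefore gives $T_{\boldsymbol u}\subseteq S^*(\mathcal V)$. □
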